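# Beating Composition without δ: Self-Join Queries under Concentrated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Sun and Yi answer $d$ relational queries with self-joins under $(\varepsilon,\delta)$-differential privacy with error about $\sqrt d\cdot\mathrm{DS}$, where DS is the largest contribution of a user. Their bound depends on neither the size of the database nor the size of the joins. We ask whether it survives under $\rho$-zero-concentrated differential privacy (zCDP), which has no $\delta$.

For $(\ln d)^3/d^2\le\rho\le1$, we show that the best size-free bound is $\Theta((d/\rho)^{2/3})\cdot\mathrm{DS}$, up to a doubly logarithmic term in DS. The upper bound is information-theoretic. The lower bound uses joins and instances whose size is a tower of exponentials in $d$. If the error may depend on size, the exponent $1/2$ returns: for constant $\rho$, $N$ users and at most $\ell$ users per join result, we give a polynomial-time zCDP mechanism with error $O(\sqrt d\,(\ell\log N+\log\log\mathrm{DS}))\cdot\mathrm{DS}$.

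## KEYWORDS

Concentrated differential privacy; Self-joins; Group-by queries; Lower bounds

## 1 INTRODUCTION

A private database answers many queries against one budget. This budget is often kept in *zero-concentrated differential privacy* (zCDP) [6], where costs add up and no failure probability has to be tracked. We study how accurately a batch of $d$ relational queries, such as the groups of a group-by, can be answered in this model.

### 1.1 Multiple Queries with Self-Joins

Under user-level privacy, a join result may belong to several users. Following Dong, Sun and Yi [9], we call this a *self-join*. Let DS be the largest $\ell_2$ contribution of a user to the $d$ answers. For constant privacy parameters, composing a single-query mechanism [8] can give $\ell_2$ error of order $d\cdot\mathrm{DS}$. The mechanism of [9] achieves about $\sqrt d\cdot\mathrm{DS}$.

Their guarantee is also *size-free*: it involves only $d$, DS and the privacy parameters. It needs no a priori bound on the contributions, the number of users, or the number of users in a join result.

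### 1.2 From Approximate to Concentrated Privacy

Without self-joins, the algorithm of [9] combines the sparse vector technique with Gaussian noise, so it satisfies zCDP as it stands. With self-joins, two difficulties appear.

*Challenge 1: Rare failures count.* The self-join algorithm scales its noise by a private upper bound on a local sensitivity. The event that this bound is wrong is charged to $\delta$. Under zCDP, the privacy loss must be controlled on that event too.

*Challenge 2: Scalar truncation is expensive.* Each query separately has a truncation with small global sensitivity, which needs no $\delta$. Using all $d$ truncations together, however, brings back the error of composition.

This raises the question: *how much of the $\sqrt d$ advantage over composition depends on $\delta$?*

### 1.3 Our Results

Let $\Lambda=\log_2\log_2(4\,\mathrm{DS})$ and $0<\rho\le1$. In Section 4.2 we give a $\rho$-zCDP mechanism, not necessarily efficient, whose error with probability at least $3/4$ is

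$$O\Big(\mathrm{DS}\cdot\big((d/\rho)^{2/3}+\Lambda\sqrt d\,\rho^{-3/4}\big)\Big).\tag{1}$$

In Section 5 we prove that the first term is optimal among size-free bounds, for large $d$ and $(\ln d)^3/d^2\le\rho\le1$. The hard instances have $\mathrm{DS}=O(d)$, so the two bounds agree on them up to a constant factor. Their joins and user sets are enormous.

For inputs of ordinary size one can do better. Suppose that there are $N$ users and that each join result has at most $\ell$ of them. In Section 4.3 we give a polynomial-time $\rho$-zCDP mechanism whose error with probability at least $3/4$ is

$$O\Big(\mathrm{DS}\cdot\sqrt d\,\big(\ell\log(N+2/\rho)+\Lambda\big)\,\rho^{-3/2}\Big).\tag{2}$$

The table shows the error divided by DS, for constant privacy parameters and ignoring $\Lambda$.

| Setting | $(\varepsilon,\delta)$-DP | zCDP |
|---|---|---|
| No self-joins, size-free | $\Theta(\sqrt d)$ [9] | $\Theta(\sqrt d)$ [9, 13] |
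| Self-joins, size-free | $\Theta(\sqrt d)$ [9] | $\Theta(d^{2/3})$ **(new)** |
| Self-joins, given $\ell$ and $N$ | $O(\sqrt d)$ [9] | $O(\sqrt d\,\ell\log N)$ **(new)** |

The exponent $2/3$ thus requires both self-joins and the absence of $\delta$.

## 2 RELATED WORK

R2T [8] answers a single query with self-joins under pure DP. We build on the multi-query mechanism of [9] and reuse its convex program. DP-S4S [18] adapts that mechanism to Rényi DP of a chosen order, whereas zCDP constrains all orders at once.

Vector-valued Lipschitz extensions for node privacy were studied in [19]. Aden-Ali et al. [1] obtain Gaussian DP for sums of unit vectors on graph edges, with noise proportional to a degree bound. For group-by counts, the degree is an $\ell_1$ contribution and can be $\sqrt d\cdot\mathrm{DS}$. Black-box evaluators [2, 16] handle general functions under pure or approximate DP. We know of no earlier zCDP guarantee for self-joins that improves on order $d\cdot\mathrm{DS}$ in the worst case.

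Our proofs borrow several ideas. The mechanisms combine propose-test-release [10] with an envelope of densities, as in the extension theorem for pure DP [5]. Adding a small mass to remove $\delta$ appears in purification [15]. Lemma 4.1 adapts the classical square-root continuity of Chebyshev centers in Hilbert space. The graph covers of Section 5.1 use Hall's separability argument [12] and mod-2 homology covers [3, 4], and resemble Otto's acyclic covers [17]. Section 5.2 combines the geometry of the Johnson–Lindenstrauss non-extension example [14] with a fingerprinting test [7, 20].

## 3 PRELIMINARIES

### 3.1 SJA Queries

We use the model of [9]. Fix $d$ select-join-aggregate (SJA) queries. An instance $\mathbf I$ has $N$ users and a finite set of join results. Each result $e$ has a set $O_e$ of owners and contributes a vector $\psi_e\in\mathbb N^d$. The queries determine a bound $\ell\ge1$ on $|O_e|$. Put

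$$\mathbf Q(\mathbf I)=\sum_e\psi_e,\qquad \mathrm{DS}=\max\Big\{1,\ \max_i\Big\|\sum_{e:\,i\in O_e}\psi_e\Big\|\Big\}.$$

All norms are Euclidean. For a set $R$ of users, $\mathbf I-R$ is obtained by deleting these users and all tuples that reference them. This removes exactly the results with an owner in $R$. We write $\mathbf I\sim\mathbf I'$ if one instance is obtained from the other by deleting one user.

### 3.2 Concentrated Differential Privacy

Call two distributions *$\rho$-close* if their Rényi divergence of every order $\alpha>1$ is at most $\rho\alpha$, in both directions. A mechanism is *$\rho$-zCDP* if its output distributions on neighbors are $\rho$-close.

**Lemma 3.1 ([6]).** *zCDP is preserved by post-processing, and its parameters add under adaptive composition. An $\varepsilon$-DP mechanism is $\varepsilon^2/2$-zCDP, and so is adding $\mathcal N(0,\varepsilon^{-2})$ to a number of sensitivity 1. The outputs of a $\rho$-zCDP mechanism on instances at distance $k$ are $k^2\rho$-close. Mixing $\rho$-close pairs with common weights gives a $\rho$-close pair.*

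**Lemma 3.2.** *If $P,P'$ are $\rho$-close and $0\le\phi\le1$, then*

$$\sqrt{\ln(1/\mathbb E_{P'}\phi)}\le\sqrt{\ln(1/\mathbb E_P\phi)}+\sqrt\rho.$$

*Proof.* Hölder's inequality gives $\mathbb E_P\phi\le(e^{\rho\alpha}\mathbb E_{P'}\phi)^{1-1/\alpha}$. Hence $\ln(1/\mathbb E_{P'}\phi)\le\frac{\alpha}{\alpha-1}\ln(1/\mathbb E_P\phi)+\rho\alpha$. Minimize over $\alpha$. □

Our mechanisms draw from a density of mass less than 1, and return $\bot$ with the remaining probability. Write $a_+=\max\{a,0\}$ and

$$H_\nu(p,p')=\int p\,\exp\big((\ln(p/p'))_+^2/\nu^2\big).$$

**Lemma 3.3.** *Let $p,p'$ be positive densities on $\mathbb R^d$, each of mass at most $19/20$. If $H_\nu(p,p')\le2$ and $H_\nu(p',p)\le2$, then the distributions $P,P'$ obtained by adding $\bot$ are $10^4\nu^2$-close.*

*Proof.* Let $\mathcal L=\ln(dP/dP')$. We have $\int(p-p')\le\int p\mathcal L_+\le2\nu$, and symmetrically. Thus $|\mathcal L(\bot)|\le\bar\nu:=40\nu$. It follows that $\mathbb E_P\exp(\mathcal L_+^2/\bar\nu^2)\le5$, and likewise with the roles exchanged.

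Fix $\lambda>0$. Taylor's theorem gives

$$e^{\lambda x}-1+\lambda(e^{-x}-1)\le\tfrac12\lambda(\lambda+1)x^2\max\{e^{\lambda x},e^{-x}\}.$$

Substitute $x=\mathcal L$ and use $\mathbb E_Pe^{-\mathcal L}=1$. For negative losses,

$$\mathbb E_P[\mathcal L^2e^{-\mathcal L};\mathcal L<0]=\mathbb E_{P'}(-\mathcal L)_+^2\le5\bar\nu^2.$$

For $x>0$ we have $x^2e^{\lambda x}\le\bar\nu^2\exp(x^2/\bar\nu^2+\lambda^2\bar\nu^2/2)$. Therefore

$$\mathbb E_Pe^{\lambda\mathcal L}\le1+5\lambda(\lambda+1)\bar\nu^2e^{\lambda^2\bar\nu^2/2}\le e^{6\lambda(\lambda+1)\bar\nu^2}.$$

So the divergence of order $\alpha=\lambda+1$ is at most $6\bar\nu^2\alpha$. □

### 3.3 Fractional Truncation

Fix a threshold $r$ and divide every $\psi_e$ by $r$. The convex program of [9] has variables $x_i,z_e\in[0,1]$ and constraints

$$z_e\ge1-\sum_{i\in O_e}x_i\quad\text{for all }e,\qquad\Big\|\sum_{e:\,i\in O_e}z_e\psi_e\Big\|\le1\quad\text{for all }i.$$

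Here $x_i$ is the deleted fraction of user $i$, and the objective is to minimize $\sum_ix_i$. We also need the non-optimal solutions. For an integer $s\ge0$, define the compact set

$$\mathcal K_s(\mathbf I)=\Big\{\sum_ez_e\psi_e:\ (x,z)\text{ feasible},\ \sum_ix_i\le s\Big\}.$$

Let $t=t(\mathbf I,r)$ be the least $s$ for which this set is nonempty. If $r\ge\mathrm{DS}$, then $t=0$. The next lemma follows the arguments of [9, Section 5.3].

**Lemma 3.4.** *Let $q\in\mathcal K_s(\mathbf I)$.*

1. *If $q'\in\mathcal K_{s'}(\mathbf I)$, then $\|q-q'\|\le s+s'$.*
2. *If $\mathbf I'\sim\mathbf I$, then some $q'\in\mathcal K_{s+1}(\mathbf I')$ has $\|q-q'\|\le1$. In particular, $t$ has sensitivity 1.*
3. *In the original units, $\|rq-\mathbf Q(\mathbf I)\|\le s\cdot\mathrm{DS}$.*

*Proof.* For (1), write

$$q-q'=\sum_ez_e(1-z'_e)\psi_e-\sum_ez'_e(1-z_e)\psi_e.$$

The first sum lies coordinatewise between $0$ and $\sum_ix'_i\sum_{e:i\in O_e}z_e\psi_e$, so its norm is at most $s'$. The second has norm at most $s$.

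For (2), give an inserted user $x_i=1$ and set $z_e=0$ on its results. For a deleted user, drop its variables and those of its results.

For (3), use $1-z_e\le\sum_{i\in O_e}x_i$. □

### 3.4 Choosing the Threshold

From now on let $\mu=10^{-6}\sqrt\rho$. We do not optimize constants.

**Lemma 3.5.** *There is a $\mu$-DP procedure that returns $(r,t_0)$ such that, with probability at least $0.95$, we have $r\le2\,\mathrm{DS}$ and $t(\mathbf I,r)\le t_0=O(\Lambda/\mu)$.*

*Proof.* Put $\tau_j=(6/\mu)\ln(80j^2)$. Run the sparse vector technique with threshold $0$ on the queries $\tau_j-t(\mathbf I,2^{j-1})$, $j\ge1$. With threshold noise $\mathrm{Lap}(2/\mu)$ and query noise $\mathrm{Lap}(4/\mu)$, this is $\mu$-DP [11]. If it stops at $j$, return $(2^{j-1},2\tau_j)$.

With probability at least $0.95$, the total noise in every comparison $j$ has magnitude at most $\tau_j$. The procedure then stops no later than the first $j$ with $2^{j-1}\ge\mathrm{DS}$, and $t\le2\tau_j$ when it stops. □

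## 4 ANSWERING SELF-JOIN QUERIES UNDER zCDP

### 4.1 Why δ is Hard to Remove

We begin informally. Suppose we release a truncated answer plus Gaussian noise with probability about $e^{-\rho t^2}$, and otherwise abstain. The sensitivity of the truncated answer can grow with $t$. A shift of $a$ standard deviations contributes roughly $e^{\alpha^2a^2/2-\rho t^2}$ to the Rényi moment of order $\alpha$. For large $\alpha$, the small release probability no longer compensates for the shift.

We therefore use many Gaussian centers. A single truncated answer may be unstable, but the sets $\mathcal K_s$ are stable by Lemma 3.4(2). For small $s$ we use one center $G$. For large $s$ we spread out to all feasible answers, with very small weight.

For an integer parameter $T$, both algorithms use

$$w(s)=\mu^2(s-T)_+^2,\qquad\theta(s)=\min\{1,(s-5T)_+/T\},$$

and centers of the form $c=G+\theta(s)(q-G)$. Two such centers satisfy

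$$c'-c=(1-\theta')(G'-G)+\theta'(q'-q)+(\theta'-\theta)(q-G),\tag{3}$$

where $\theta=\theta(s)$ and $\theta'=\theta(s')$. We also have

$$w(s+1)-w(s)\le2\mu\sqrt{w(s)}+\mu^2.\tag{4}$$

Let $\varphi_\sigma$ denote the density of $\mathcal N(0,\sigma^2I_d)$.

### 4.2 A Size-free Algorithm

The truncated answer of [9] has local sensitivity $O(t+1)$. We first construct a center with local sensitivity $O(\sqrt{t+1})$. Let $G(\mathbf I)$ minimize the strongly convex function

$$\Psi_{\mathbf I}(a)=\max\{\|a-q\|^2-4s^2:\ s\ge t,\ q\in\mathcal K_s(\mathbf I)\}.$$

**Lemma 4.1.** *Every $q\in\mathcal K_s(\mathbf I)$ satisfies $\|G(\mathbf I)-q\|\le2s$. If $\mathbf I\sim\mathbf I'$, then $\|G(\mathbf I)-G(\mathbf I')\|\le9\sqrt{t+1}$.*

*Proof.* Primes refer to $\mathbf I'$. Take $q_0\in\mathcal K_t$. Lemma 3.4(1) gives $\Psi(q_0)\le0$. Hence $\Psi(G)\le0$, which is the first claim.

By this claim for $\mathbf I'$ and Lemma 3.4(2), $\|G'-q_0\|\le2t+3$. Let $(q,s)$ attain $\Psi(G')$. Comparing it with $(q_0,t)$ gives $2s\le\|G'-q\|+2t$. Lemma 3.4(1) gives $\|G'-q\|\le s+3t+3$. Together these yield $s\le5t+3$ and $\|G'-q\|\le8t+6$.

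Transferring $(q,s)$ to $\mathbf I'$ by Lemma 3.4(2), we obtain

$$\Psi'(G')\ge\Psi(G')-2\|G'-q\|-(8s+4)\ge\Psi(G')-56t-40.$$

Symmetrically, $\Psi(G)\ge\Psi'(G)-56t'-40$. Strong convexity now gives

$$2\|G-G'\|^2\le\Psi(G')-\Psi(G)+\Psi'(G)-\Psi'(G')\le112t+136.\qquad\square$$

**Algorithm 1: Size-free mechanism.**

1. Obtain $(r,t_0)$ from Lemma 3.5 and rescale by $r$.
2. Set $T=\lceil\max\{1000,\ t_0,\ (d/\mu^2)^{1/3}\}\rceil$ and $\sigma=\sqrt T/\mu$.
3. With $G=G(\mathbf I)$, define
$$p_{\mathbf I}(y)=0.9\max_{s\ge t,\ q\in\mathcal K_s(\mathbf I)}e^{-w(s)}\varphi_\sigma\big(y-G-\theta(s)(q-G)\big).$$
4. Draw $y$ with density $p_{\mathbf I}$ and return $ry$. With the remaining probability, return $\bot$.

**Theorem 4.2.** *For any $d$ SJA queries and $0<\rho\le1$, Algorithm 1 is well defined and $\rho$-zCDP. On every instance, with probability at least $3/4$, it returns a vector whose error is bounded by (1).*

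*Proof.* Condition on $(r,t_0)$. The choice of $T$ ensures $\sqrt d/\sigma\le\mu^2T$.

*Mass.* Fix $y$. Let $(s,q)$ attain the maximum in step 3, and let $c$ be the corresponding center. Put

$$u=(y-G)/\sigma,\qquad\xi=(\|u\|-\sqrt d)_+.$$

If $s\le5T$, then $c=G$. Otherwise $\|c-G\|\le2s$ and $w(s)\ge\frac{16}{25}\mu^2s^2$, so

$$\ln\frac{\varphi_\sigma(y-c)}{\varphi_\sigma(y-G)}\le\frac{2s(\sqrt d+\xi)}{\sigma}\le\frac25\mu^2s^2+\frac2{25}\mu^2s^2+\frac{25\xi^2}{2T}\le\frac34w(s)+\frac{\xi^2}{80}.$$

In both cases,

$$p_{\mathbf I}(y)\le0.9\,\varphi_\sigma(y-G)\exp\big(\xi^2/80-w(s)/4\big).\tag{5}$$

For a standard Gaussian $u$ we have $\Pr[\xi>x]\le e^{-x^2/2}$. Hence $\mathbb Ee^{a\xi^2}\le1/(1-2a)$ for $0\le a<1/2$. The mass of $p_{\mathbf I}$ is thus at most $0.9\cdot40/39<19/20$.

*Privacy.* Let $\mathbf I'\sim\mathbf I$. Choose $q'\in\mathcal K_{s+1}(\mathbf I')$ by Lemma 3.4(2), and let $c'$ be its center. Put $\Delta=G'-G$ if $t<6T$, and $\Delta=0$ otherwise. This vector does not depend on $y$, and $\|\Delta\|\le23\sqrt T$ by Lemma 4.1.

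By (3), $c'-c=(1-\theta')\Delta+b$, where $b=0$ unless $s\ge5T$. Moreover $\|b\|\le13$, since $\theta'\ne\theta$ requires $s<6T$. In particular $\|c'-c\|\le24\sqrt T$. Using $(s+1,q')$ as a candidate for $p_{\mathbf I'}(y)$ gives

$$\ln\frac{p_{\mathbf I}(y)}{p_{\mathbf I'}(y)}\le\frac{|\langle u,\Delta\rangle|}{\sigma}+\frac{\|u\|\|b\|}{\sigma}+\frac{\|c-G\|\|c'-c\|}{\sigma^2}+\frac{\|c'-c\|^2}{2\sigma^2}+w(s+1)-w(s).$$

Let $\zeta$ be the coordinate of $u$ along $\Delta$, or $0$ if $\Delta=0$. For $s\ge5T$ we have $\sqrt{w(s)}\ge\frac45\mu s\ge4\mu T$. The first four terms are therefore at most

$$23\mu|\zeta|,\qquad4\mu\sqrt{w(s)}+\mu\xi,\qquad2\mu\sqrt{w(s)},\qquad288\mu^2.$$

By (4) and Cauchy–Schwarz, the loss is at most $300\mu\sqrt{1+\zeta^2+\xi^2+w(s)}$.

Take $\nu=1200\mu$. The factor $e^{-w(s)/4}$ in (5) absorbs the dependence on $s$, leaving

$$H_\nu(p_{\mathbf I},p_{\mathbf I'})\le0.9e^{1/16}\,\mathbb Ee^{\zeta^2/16+3\xi^2/40}\le0.9e^{1/16}(3/4)^{-1/4}(7/10)^{-1/2}<2.$$

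The middle inequality is Cauchy–Schwarz again. By Lemmas 3.3 and 3.1, the total privacy cost is at most $10^4\nu^2+\mu^2/2\le\rho$.

*Utility.* On the event of Lemma 3.5 we have $t\le T$, so $p_{\mathbf I}(y)\ge0.9\varphi_\sigma(y-G)$. Thus $\|y-G\|\le10\sigma\sqrt d$ with overall probability at least $0.95\cdot0.9\cdot0.99>3/4$. Lemmas 4.1 and 3.4(3) give $\|rG-\mathbf Q(\mathbf I)\|\le5t_0\,\mathrm{DS}$. Substituting $T$ and $t_0$ yields (1). □

### 4.3 A Polynomial-time Algorithm

Algorithm 1 needs a large $T$ because its centers can spread in every direction of $\mathbb R^d$. If we use only sub-instances, there are at most $N^k$ centers that delete $k$ users. This lets us replace the dependence of $T$ on $d$ by one on $\log N$.

Let $\hat q\in\mathcal K_t$ be the answer given by a fixed optimal solution of the convex program. Lemma 3.4 gives $\|\hat q-\hat q'\|\le2\min\{t,t'\}+3$ on neighbors. As in [9], we assume exact convex optimization and exact sampling of real noise.

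Call a set $R$ of users *valid* if every rescaled user contribution in $\mathbf I-R$ has norm at most 2. Let $q_R$ be the rescaled answer on $\mathbf I-R$, and define

$$s_R=t+\frac{|R|}{2\ell},\qquad c_R=\hat q+\theta(s_R)(q_R-\hat q).$$

**Lemma 4.3.** *There is a valid set with $|R|\le2\ell t$. Every valid set satisfies $\|q_R-\hat q\|\le|R|+2t\le2\ell s_R$.*

*Proof.* Take an optimal solution and let $R=\{i:x_i\ge1/(2\ell)\}$. Every surviving result has $z_e\ge1/2$, so $R$ is valid. The second claim is the proof of Lemma 3.4(1), with contribution bound 2 for one of the two solutions. □

**Algorithm 2: Polynomial-time mechanism.**

1. Obtain $(r,t_0)$ from Lemma 3.5 and rescale by $r$.
2. Release $\tilde N=N+\mathcal N(0,\mu^{-2})$ and set $N_0=\lceil100(|\tilde N|+10/\mu)\rceil$.
3. Set $T=\lceil\max\{t_0,\ 10\ell\mu^{-2}\ln N_0\}\rceil$, $\sigma=16T/\mu$ and $\kappa=\frac1{20}e^{-(\ln N_0)^2/\mu^2}$.
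4. Draw $y$ with density
$$p_{\mathbf I}(y)=e^{-N/N_0}\Big(0.9\cdot\mathbf 1[t\le2T]\,e^{-w(t)}\varphi_\sigma(y-\hat q)+\kappa\sum_{R\text{ valid}}N_0^{-|R|}\varphi_\sigma(y-c_R)\Big)$$
and return $ry$. With the remaining probability, return $\bot$.

We call the first Gaussian the *main component* and the others *backups*. The backups need not be enumerated. With probability $\kappa e^{-N/N_0}(1+1/N_0)^N\le\kappa$, put each user into $R$ independently with probability $1/(N_0+1)$. Use $c_R$ if $R$ is valid, and return $\bot$ otherwise.

**Theorem 4.4.** *For any $d$ SJA queries with at most $\ell$ owners per result and $0<\rho\le1$, Algorithm 2 is $\rho$-zCDP. Given the join results, it runs in expected polynomial time. On every instance, with probability at least $3/4$, it returns a vector whose error is bounded by (2).*

*Proof.* The sampling procedure above gives the running time and shows that the mass is at most $19/20$. The density is positive because the set of all users is valid.

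*Privacy.* Condition on $(r,t_0,N_0)$ and fix $\mathbf I\sim\mathbf I'$. We match each component of $p_{\mathbf I}$ to a component of $p_{\mathbf I'}$ whose center is within $16T=\mu\sigma$.

- Match a backup $R$ to $R\cup\{i\}$ if user $i$ is inserted, and to $R\setminus\{i\}$ if $i$ is deleted. The new set is valid, and $s_R$ and $q_R$ each move by at most 2. The first term of (3) vanishes unless $t'<6T$, so its norm is at most $12T+3$. The third vanishes unless $s_R\le6T+2$, so its norm is at most $28\ell\le3T$ by Lemma 4.3. The total is at most $16T$.
- If $t,t'\le2T$, match the two main components.
- If $t=2T$ and $t'=2T+1$, match the main component to the backup $R'$ of $\mathbf I'$ from Lemma 4.3. It has $s_{R'}\le5T$, so its center is $\hat q'$. Also $|R'|\le5\ell T$, and our choice of $T$ gives $e^{-w(2T)}\le\kappa N_0^{-5\ell T}$.

Each backup of $\mathbf I'$ is used at most three times, so we split it into three equal parts. The function $x\mapsto x\exp((\ln x)_+^2/\nu^2)$ is convex. Hence $H_\nu$ is subadditive in the pair $(p,p')$, and it is nonincreasing in $p'$. It therefore suffices to sum over the matched pairs.

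Take $\nu=20\mu$. Consider a component of weight $a$ whose partner has weight at least $ae^{-\eta}$, where $\eta\ge0$. Under this component, the log density ratio is at most $\eta+\mu|Z|+\mu^2/2$ for a standard normal $Z$. Its contribution to $H_\nu$ is at most

$$1.02\,a\exp\big(\eta^2/(100\mu^2)\big).$$

For a pair of main components, $a\le0.9e^{-w(t)}$. By (4) and $1/N_0\le\mu$, we can take $\eta=2\mu\sqrt{w(t)}+2\mu$. This pair contributes at most 1. All other matched components have total weight at most $2\kappa$ and admit $\eta=3\ln N_0$. They contribute at most $0.11$.

Thus $H_\nu\le2$, and Lemmas 3.3 and 3.1 give $\rho$-zCDP.

*Utility.* With probability at least $0.95\cdot0.99$, Lemma 3.5 succeeds and $100N\le N_0=O(N+1/\mu)$. The main component then has weight at least $0.9e^{-0.01}$. With overall probability above $3/4$, the error is at most $10r\sigma\sqrt d+t_0\,\mathrm{DS}$. This is (2). □

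## 5 A MATCHING SIZE-FREE LOWER BOUND

We first show that self-joins can simulate any nonnegative integer-valued function on a graph. We then choose a function whose single steps are large compared with its movement over many steps.

### 5.1 Simulating a Graph with Self-Joins

Let $\Gamma_0$ be a finite connected simple graph, let $g:V(\Gamma_0)\to\mathbb N^d$, and let $m\ge1$ be an integer. A *level* is a pair $a=(k,b)$ with $k\in[d]$ and $1\le b\le\max g_k$. Let $U_a=\{v:g_k(v)\ge b\}$. An edge *crosses* $a$ if exactly one of its endpoints lies in $U_a$.

For a walk $W$, let $\mathrm{range}(W)\in\mathbb N^d$ have coordinates $\max_Wg_k-\min_Wg_k$. Its $k$th coordinate counts the levels $(k,b)$ crossed by $W$. Define

$$\mathrm{osc}_m(g)=\max\{\|\mathrm{range}(W)\|:\ W\text{ has length at most }m\}.$$

A *cover* of a graph is a graph with a homomorphism onto it that is bijective on the edges at each vertex. An edge of a cover crosses $a$ if its image does. The *$a$-cell* $B_a(c)$ of a vertex $c$ consists of the vertices reachable from $c$ without crossing $a$.

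We use the following construction twice. Given a graph $\Gamma$ with a root $c_0$, consider pairs $(c,X)$, where $c$ is a vertex and $X$ is a set of edges. Moving $c$ along an edge toggles that edge in $X$. The pairs reachable from $(c_0,\emptyset)$ form a finite connected cover $\mathrm{Tog}(\Gamma)$ of the component of $c_0$. For two such pairs, the edge set $X\triangle X'$ has odd degree exactly on $\{c\}\triangle\{c'\}$. It therefore contains a simple path from $c'$ to $c$.

**Lemma 5.1.** *There is a finite connected cover $\Gamma$ of $\Gamma_0$ with the following property. For any $c,c'\in V(\Gamma)$, a single walk of length at most $m$ in $\Gamma_0$ crosses every level $a$ with $0<\mathrm{dist}(c',B_a(c))\le m$.*

*Proof.* We first construct a cover $\Gamma_1$ such that

(∗) a non-backtracking walk of length at most $m$ that crosses $a$ has its endpoints in different $a$-cells.

Treat the edges of $\Gamma_0$ as letters, and call a word *reduced* if consecutive letters differ. For each letter $e$, let $\mathcal W_e$ be the set of reduced words of length at most $m$ that are empty or start with $e$. A letter $f$ acts on $\mathcal W_e$ as follows. If the word ends in $f$, remove that letter. Otherwise append $f$ if the result is in $\mathcal W_e$, and do nothing if it is not. This defines an involution $h_f$ of the disjoint union of the sets $\mathcal W_e$.

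The vertices of $\Gamma_1$ are pairs $(v,\pi)$, where $\pi$ is a permutation of this union. For each edge $f=\{v,v'\}$, join $(v,\pi)$ to $(v',\pi h_f)$, composing from left to right.

Consider a walk as in (∗), and let $e$ be one of its letters that crosses $a$. The product of its involutions moves the empty word of $\mathcal W_e$ to the suffix of the walk starting at the first $e$. A walk that does not cross $a$ never uses $e$, so its product fixes that empty word. The two walks cannot have the same endpoints, which proves (∗).

Now take $\Gamma=\mathrm{Tog}(\Gamma_1)$. For $c=(y,X)$ and $c'=(y',X')$, fix a simple path $P\subseteq X\triangle X'$ from $y'$ to $y$. We claim that its first $m$ edges project to the required walk.

Suppose $0<\mathrm{dist}(c',B_a(c))\le m$, and let $B$ be the $a$-cell of $y$ in $\Gamma_1$. A shortest path from $c'$ to $B_a(c)$ is non-backtracking and crosses $a$. By (∗), $y'\notin B$. Continuing from the end of this path to $c$ without crossing $a$ toggles only edges inside $B$. Hence at most $m$ edges of $X\triangle X'$ have an endpoint outside $B$. So $P$ enters $B$ within $m$ steps, and its entering edge crosses $a$. □

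**Lemma 5.2.** *There is a group-by count $\mathbf Q$ with $d$ groups and, for each $v\in V(\Gamma_0)$, a random instance $\mathbf I_v$, such that:*

1. *For adjacent $v,v'$, the instances $\mathbf I_v,\mathbf I_{v'}$ can be coupled to be at distance at most 2.*
2. *Deleting $m$ suitable users from $\mathbf I_v$ always gives an instance with answer $m\,g(v)$ and $\mathrm{DS}\le\max\{1,2\,\mathrm{osc}_m(g)\}$.*

*Proof.* Take $\Gamma$ from Lemma 5.1. We call the vertices $(c,X)$ of $\mathrm{Tog}(\Gamma)$ *configurations*, and view $X$ as a 0/1 vector.

*Users.* Create two *switch users* $(f,0),(f,1)$ for each edge $f$ of $\Gamma$. Create $m$ *key users* $(c,j)$, $0\le j<m$, for each vertex $c$.

*Records.* Let $a=(k,b)$ be a level, let $B$ be an $a$-cell lying over $U_a$, and let $0\le j<m$. Write $B^j$ for the set of vertices within distance $j$ of $B$, and $\partial B^j$ for its edge boundary. Call $\chi\in\{0,1\}^{\partial B^j}$ *admissible* if it is the restriction of $X$ for some configuration $(c,X)$ with $c\in B^j$. For each admissible $\chi$, create a record $(a,B,j,\chi)$ in group $k$. Its owners are:

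- the switch users $(f,\chi_f)$ for $f\in\partial B^j$;
- the key users $(c',j)$ for $c'\in B^j\setminus B$;
- one dedicated user who owns no other record.

Store the records in a relation `Record(G, U1, …, Uℓ)`, where each `Ui` references `User(ID)`. Short owner lists are padded by repetition. The query counts records grouped by `G`. Its completion in the sense of [9] is an $\ell$-way self-join on `User`.

*Instances.* The instance of a configuration $(c,X)$ contains all key users, all dedicated users, and the switch users $(f,X_f)$. It contains every record whose owners are all present. Let $\mathbf I_v$ be the instance of a uniformly random configuration over $v$.

Lifting the edge $\{v,v'\}$ gives a bijection between the configurations over $v$ and those over $v'$. It replaces one switch user by another, which proves (1).

For (2), delete the $m$ keys of $c$. The parity of $X$ on $\partial B^j$ determines which side of this cut contains $c$. So the restriction of $X$ is admissible exactly when $c\in B^j$. The deletion removes the corresponding record exactly when $c\in B^j\setminus B$. Hence one record survives for $(a,B,j)$ if $c\in B$, and none survives otherwise. Each level with $v\in U_a$ thus contributes $m$ records, and the answer is $m\,g(v)$.

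A remaining key $(c',j)$ owns at most one surviving record per level $a$, and only if $0<\mathrm{dist}(c',B_a(c))\le j$. By Lemma 5.1, its contribution is coordinatewise at most the range of one walk of length at most $m$. Its norm is thus at most $\mathrm{osc}_m(g)$.

An edge $f$ lies in $\partial B_a(c)^j$ for at most one $j$. In that case, one of its endpoints is at distance $j+1\in[1,m]$ from $B_a(c)$. Applying Lemma 5.1 to both endpoints bounds the contribution of a switch user by $2\,\mathrm{osc}_m(g)$. A dedicated user contributes at most 1. □

### 5.2 A Hard Function

Let $d$ be sufficiently large and $(\ln d)^3/d^2\le\rho\le1$. Set

$$m=\lceil(d/\rho)^{1/3}\rceil,\qquad L=4\rho m^2,\qquad h=\sqrt{Ld}.$$

Then $4\ln d\le L\le16d^{2/3}$ and $mL\le32d$.

Let $\epsilon$ be uniform in $\{\pm1\}^d$ and let $\pi_0=\Pr[\sum_k\epsilon_k\ge h]$. Stirling's formula gives $\pi_0\ge e^{-C_0L}$ for an absolute constant $C_0$. Put

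$$\eta=\tfrac12\sqrt\rho\,e^{-(C_0+2)L},\qquad n=\lceil9d/\eta^2\rceil.$$

Note that $\ln n=O(L)$. For $\tau\in\{-1,0,1\}^d$, define the test

$$\mathcal T_\tau=\{\epsilon:\ |\{k:\tau_k=0\}|+\langle\tau,\epsilon\rangle\ge h\}.$$

Let $\Gamma_0$ be the cube $\{\pm1\}^n$. The *steps* of a function $g$ at $v$ are the $n$ vectors $g(v')-g(v)$ with $v'$ adjacent to $v$. Let $\mathrm{disc}(v)$ be the largest absolute difference, over $\tau$, between $\Pr[\epsilon\in\mathcal T_\tau]$ and the fraction of steps at $v$ that lie in $\mathcal T_\tau$.

**Lemma 5.3.** *There is a function $g:\{\pm1\}^n\to\mathbb N^d$ with all steps in $\{\pm1\}^d$, with $\mathbb E_v\,\mathrm{disc}(v)\le\eta$, and with $\mathrm{osc}_m(g)=O(\sqrt{md})$.*

*Proof.* Draw independent uniform sign vectors $\epsilon^{(1)},\dots,\epsilon^{(n)}$, and let

$$g(v)=\tfrac12\sum_i\big(\mathbf 1+v_i\epsilon^{(i)}\big).$$

At each fixed $v$, the steps are independent and uniform. Hoeffding's maximal inequality over the $3^d$ tests gives $\mathbb E\,\mathrm{disc}(v)\le\sqrt{d/n}\le\eta/3$. So the discrepancy condition holds with probability at least $2/3$.

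Fix a walk of length $m$ and a coordinate $k$. The change in $g_k$ over any $j$ consecutive steps is a sum of at most $j$ independent signs. Split each prefix of the walk into dyadic intervals. This bounds the subgaussian norm of $\mathrm{range}(W)_k$ by

$$O\Big(\sum_{2^j\le m}\sqrt{2^j\ln(2m/2^j)}\Big)=O(\sqrt m).$$

The coordinates are independent, so $\mathbb E\exp(\|\mathrm{range}(W)\|^2/(Cm))\le2^d$ for an absolute constant $C$.

The range depends only on the index and direction of each flip, for which there are at most $(2n)^m$ choices. By a union bound, with probability at least $2/3$,

$$\mathrm{osc}_m(g)^2\le Cm\big(d+m\ln(2n)+2\big)=O(md).$$

Both conditions therefore hold for some choice of the vectors. □

The next lemma shows that a private estimate of $g$ cannot be accurate at every vertex, even with probability as small as $e^{-L}$.

**Lemma 5.4.** *There is an absolute constant $c_0>0$ such that the following holds for large $d$, with $g$ as in Lemma 5.3 and $\beta=c_0\sqrt{d/\rho}$. If the distributions $P_v$ on $\mathbb R^d$ are $4\rho$-close for adjacent vertices, then some $v$ has*

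$$P_v\big(\|y-g(v)\|\le\beta\sqrt d\big)<e^{-L}.$$

*Proof.* Suppose not. Define

$$\Phi(u)=\exp\Big(-\frac{L\|u\|}{\beta\sqrt d}\Big),\qquad A=\mathbb E_v\mathbb E_{y\sim P_v}\Phi(y-g(v)).$$

Then $A\ge e^{-2L}$, and so $\eta\le\frac12\sqrt\rho\,A\pi_0$. Errors of norm above $3\beta\sqrt d$ contribute at most $e^{-3L}\le A/2$ to $A$.

Choose a uniformly random directed edge $(v,v')$, and let $\Delta=g(v')-g(v)$. Independently choose $b$ uniformly from $[-7\beta,7\beta]^d$. Consider

$$\phi=\Phi(y-g(v'))\cdot\mathbf 1\big[\langle\mathrm{sign}(y-g(v)-b),\Delta\rangle\ge h\big].$$

Let $E$ and $E'$ be its expectations when $y\sim P_v$ and when $y\sim P_{v'}$, respectively.

*Bounding $E$.* Given $(v,y,b)$, the vector $\Delta$ is a uniformly random step at $v$. The indicator is almost surely a test with no zero entries. Since $\|\Delta\|=\sqrt d$, we have $\Phi(y-g(v'))\le e^{L/\beta}\Phi(y-g(v))$. Hence

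$$E\le e^{L/\beta}(A\pi_0+\eta).\tag{6}$$

*Bounding $E'$.* Condition on $(v',y,b)$ and put $u=y-g(v')$. The $k$th summand of the inner product is $\mathrm{sign}(u_k-b_k+\Delta_k)\Delta_k$. It equals 1 if $|u_k-b_k|<1$, and almost surely equals $\mathrm{sign}(u_k-b_k)\Delta_k$ otherwise. So the indicator is again one of our tests. The family of tests is closed under negation, and $-\Delta$ is a uniformly random step at $v'$. Replacing $\Delta$ by a uniform sign vector therefore changes $E'$ by at most $\eta$.

After this replacement, average over $b$. The summands become independent signs with means

$$\gamma_k=\Pr[|u_k-b_k|<1]\le\gamma:=1/(7\beta).$$

For large $d$ we have $\beta\ge1$ and $\gamma\le h/(2d)\le1/2$. By symmetry, $\mathbb E[\epsilon_k\mid\sum_j\epsilon_j\ge h]\ge h/d$. Jensen's inequality and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ show that the test passes with probability

$$\mathbb E\Big[\prod_k(1+\gamma_k\epsilon_k);\ \sum_k\epsilon_k\ge h\Big]\ge\pi_0\exp\Big(\frac h{2d}\sum_k\gamma_k\Big).$$

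This is always at least $\pi_0$. If $\|u\|\le3\beta\sqrt d$, at least half of the coordinates have $|u_k|\le6\beta$ and thus $\gamma_k=\gamma$. The probability is then at least $\pi_0e^{\gamma h/4}$. Such errors account for at least half of $A$, so

$$E'\ge A\pi_0\frac{1+e^{\gamma h/4}}2-\eta\ge A\pi_0e^{\gamma h/8}-\eta.\tag{7}$$

*Comparison.* We have $\gamma h/8=\sqrt{\rho L}/(56c_0)$, and $L/\beta\le\sqrt{\rho L}$ for large $d$. Together with the bound on $\eta$, (6) and (7) give

$$\ln(E'/E)\ge\Big(\frac1{56c_0}-3\Big)\sqrt{\rho L}.$$

On the other hand, the two joint laws of $(v,v',b,y)$ are $4\rho$-close, and $E'\ge e^{-(C_0+3)L}$. Lemma 3.2 gives

$$\ln(E'/E)\le4\sqrt{\rho\ln(1/E')}+4\rho\le\big(4\sqrt{C_0+3}+4\big)\sqrt{\rho L}.$$

These two bounds contradict each other for a small enough absolute constant $c_0$. □

### 5.3 Completing the Proof

**Theorem 5.5.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $d$ and $(\ln d)^3/d^2\le\rho\le1$, there are a schema, a group-by count with $d$ groups, and a number $1\le r^*=O(d)$, all depending on $d$ and $\rho$, such that every $\rho$-zCDP mechanism has an instance with $\mathrm{DS}\le r^*$ on which its error exceeds*

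$$c\,(d/\rho)^{2/3}\,r^*$$

*with probability greater than $1/2$.*

*Proof.* Apply Lemma 5.2 to the function of Lemma 5.3. Let $r^*=C\sqrt{md}$ be the resulting bound on DS. Since $m=O(d)$, we have $r^*=O(d)$.

Suppose that a $\rho$-zCDP mechanism $\mathcal M$ has error at most $m\beta\sqrt d$ with probability at least $1/2$ on every instance with $\mathrm{DS}\le r^*$. We may replace any output $\bot$ by $0$. Let $P_v$ be the law of $\mathcal M(\mathbf I_v)/m$. By Lemmas 5.2(1) and 3.1, these laws are $4\rho$-close for adjacent vertices.

By Lemma 5.2(2), each $\mathbf I_v$ is within distance $m$ of an instance with answer $m\,g(v)$ on which $\mathcal M$ is accurate. Group privacy and Lemma 3.2 give

$$P_v\big(\|y-g(v)\|\le\beta\sqrt d\big)\ge\exp\big(-(\sqrt{\ln2}+m\sqrt\rho)^2\big)\ge e^{-L}$$

for every $v$. This contradicts Lemma 5.4. Finally,

$$\frac{m\beta\sqrt d}{r^*}=\frac{c_0}C\sqrt{md/\rho}\ge\frac{c_0}C(d/\rho)^{2/3}.\qquad\square$$

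## 6 DISCUSSION

Theorems 4.2 and 5.5 determine the best size-free dependence on $d$ under zCDP. In the hard instances, $\ell$ and $N$ are bounded only by a tower of exponentials of constant height in $d$. The lower bound thus limits guarantees that hold uniformly over queries and instances, while Theorem 4.4 is the relevant bound for small joins.

We do not know whether the factor $\log N$ in Theorem 4.4 can be removed for fixed $\ell$, and we do not claim that its dependence on $\rho$ is optimal. Our constants are large, and we have not evaluated either mechanism experimentally.
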